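# A Short Proof of the Convergence of Accelerated Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $O(1/k^2)$ rate of the accelerated mirror descent algorithm of Krichene, Bayen and Bartlett, with their constants and twice their largest step size. As in their work, the objective is convex and attains its minimum, its gradient and the mirror operator are Lipschitz, the regularizer is comparable to a squared norm, and $r\ge3$. The proof adds two inequalities, one for each step of the algorithm. We also replace their construction of the continuous-time trajectory by a single contraction.

## 1 Introduction

Krichene, Bayen and Bartlett [2015], cited below as KBB, introduced an accelerated mirror descent ODE and a discretization of it, Algorithm 1 below. Their main result is the bound

$$f(\tilde x^{(k)})-f^\star\le \frac{r^2D_{\psi^*}(z_0,z^\star)}{sk^2}+\frac{f(x_0)-f^\star}{k^2}.$$

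It holds for convex $f$ with Lipschitz gradient, a Lipschitz mirror operator, $r\ge3$, and the step sizes recalled in Section 4. They also show that the ODE has a unique solution, which converges at rate $O(1/t^2)$ when $r\ge2$. We prove all three statements using only the tangent bounds (1) for a smooth convex function and, for the ODE, Banach's fixed point theorem.

**Discrete time.** KBB combine a three-point inequality for $f$, a Bregman identity, a bound obtained by conjugating twice, and a separate estimate of the first iterate. Related schemes have other analyses:

- Allen-Zhu and Orecchia [2017] start from a strongly convex $\psi$ and pass through a progress bound, a mirror descent lemma and two coupling lemmas.
- Kim et al. [2023] work in the dual. They use cocoercivity of both $\nabla f$ and $\nabla\psi^*$ and regroup a sum of residuals.
- Yuan and Zhang [2023] treat Nesterov's scheme, with regularizer $\frac12\|x-y\|^2$, and Dobson et al. [2024] treat a scheme without a regularizer.

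Here both steps of the algorithm are measured against one affine minorant of $f$. This gives inequalities (4) and (5), whose weighted sum is the energy estimate. The case $k=0$ of (4) handles the first iterate. The proof needs no Bregman identity, first-order optimality condition or duality theorem.

The gain lies in these omissions, since the mechanism of acceleration is the classical one. The comparison point $w$ in Section 4 goes back to Nesterov [2005]; see also Auslender and Teboulle [2006] and Tseng [2008]. It appears in KBB as well, and the energy function is theirs.

**Continuous time.** Following Su et al. [2016], KBB smooth the singularity at $t=0$, prove three coupled a priori bounds, apply the Arzelà–Ascoli theorem, and prove uniqueness separately. Yuan and Zhang [2023] take the same route. In the Euclidean case, a local contraction followed by continuation is standard; see Morteza [2026, Lemma 3.3]. We combine KBB's description of the trajectory as an average with a weighted norm in the manner of Bielecki [1956]. Global existence and uniqueness then follow from one estimate.

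## 2 Mirror operator $\nabla\psi^*$

This section fixes the assumptions and proves the one inequality we need about the mirror operator. Let $E=\mathbb R^n$ have a norm $\|\cdot\|$, let $E^*$ have the dual norm $\|\cdot\|_*$, and let $\mathcal X\subseteq E$ be convex. Throughout, we assume the following.

(i) The function $f$ is differentiable near $\mathcal X$ and convex on $\mathcal X$, and $\nabla f$ is $L_f$-Lipschitz on $\mathcal X$. The minimum $f^\star$ over $\mathcal X$ is attained at $x^\star$.

(ii) The function $\psi^*:E^*\to\mathbb R$ is convex and differentiable, and $\nabla\psi^*$ is $L_{\psi^*}$-Lipschitz with values in $\mathcal X$. The initial points satisfy $\nabla\psi^*(z_0)=x_0$.

(iii) The number $\psi(x^\star)=\sup_z\,\{\langle z,x^\star\rangle-\psi^*(z)\}$ is finite.

Condition (iii) is automatic when $\mathcal X$ is the effective domain of $\psi$, as in KBB. Define

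$$H(z)=\psi^*(z)-\langle z,x^\star\rangle+\psi(x^\star),\qquad\text{so that}\qquad H\ge0,\quad \nabla H=\nabla\psi^*-x^\star.$$

If $x^\star=\nabla\psi^*(z^\star)$, the supremum in (iii) is attained at $z^\star$. Then $H(z)$ is the Bregman divergence $D_{\psi^*}(z,z^\star)$ used by KBB. We do not need $z^\star$ to exist. This form of the energy also appears in Kim et al. [2023] and Sakabe [2026], and Dobson et al. [2024] already cover minimizers on the boundary.

If $F$ is convex and $\nabla F$ is $L$-Lipschitz on a convex set containing $a$ and $b$, integration along the segment gives

$$0\le F(b)-F(a)-\langle\nabla F(a),b-a\rangle\le\frac L2\|b-a\|^2. \tag{1}$$

The next lemma is the classical cocoercivity inequality [Nesterov, 2004, Theorem 2.1.5]. We include its proof for an arbitrary norm.

**Lemma 1.** *Let $z,z'\in E^*$ and $d=\nabla\psi^*(z')-\nabla\psi^*(z)$. Then*

$$H(z)-H(z')\ge\langle z-z',\nabla H(z')\rangle+\frac{\|d\|^2}{2L_{\psi^*}}.$$

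*Proof.* For any $p\in E^*$, the two sides of (1) give

$$H(z')+\langle z+p-z',\nabla H(z')\rangle\le H(z+p)\le H(z)+\langle p,\nabla H(z)\rangle+\frac{L_{\psi^*}}2\|p\|_*^2.$$

Choose $p$ with $\|p\|_*=\|d\|/L_{\psi^*}$ and $\langle p,d\rangle=\|d\|^2/L_{\psi^*}$, and rearrange. ∎

## 3 Proof of existence and uniqueness

For $r>0$, the accelerated mirror descent system is

$$\dot Z=-\frac tr\nabla f(X),\qquad \dot X=\frac rt\big(\nabla\psi^*(Z)-X\big),\qquad X(0)=x_0,\quad Z(0)=z_0. \tag{2}$$

By a solution we mean a continuous pair on $[0,\infty)$ that has these initial values and satisfies the equations for $t>0$.

**Theorem 1.** *Under (i) and (ii), system (2) has exactly one solution. It is $C^1$ on $[0,\infty)$, and $X$ stays in $\mathcal X$.*

*Proof.* Fix $T>0$. For continuous $Z:[0,T]\to E^*$, define

$$X_Z(t)=\int_0^1\nabla\psi^*\big(Z(tu^{1/r})\big)\,du,\qquad \Gamma Z(t)=z_0-\int_0^t\frac\tau r\,\nabla f(X_Z(\tau))\,d\tau.$$

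The function $X_Z$ is continuous. It takes values in $\mathcal X$, because each value is an average over a compact subset of $\mathcal X$.

The second equation in (2) reads $\frac{d}{dt}(t^rX)=rt^{r-1}\nabla\psi^*(Z)$. Integrating from $0$ and substituting $\tau=tu^{1/r}$ shows that, for continuous $X$, it is equivalent to $X=X_Z$. The solutions on $[0,T]$ are therefore exactly the pairs $(X_Z,Z)$ with $\Gamma Z=Z$.

Let $c=L_fL_{\psi^*}/r$, and give $C([0,T],E^*)$ the complete norm $N(Z)=\max_t e^{-ct^2}\|Z(t)\|_*$. Since $X_Z(\tau)$ averages over times at most $\tau$,

$$\|X_Z(\tau)-X_{\bar Z}(\tau)\|\le L_{\psi^*}e^{c\tau^2}N(Z-\bar Z).$$

Hence

$$\|\Gamma Z(t)-\Gamma\bar Z(t)\|_*\le N(Z-\bar Z)\int_0^tc\tau e^{c\tau^2}d\tau\le\frac12e^{ct^2}N(Z-\bar Z).$$

So $\Gamma$ is a $\frac12$-contraction and has a unique fixed point. As $T$ is arbitrary, there is a unique solution on $[0,\infty)$.

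It remains to check regularity at $0$. The identity $Z=\Gamma Z$ shows that $Z$ is $C^1$ and $Z(t)-z_0=O(t^2)$. Thus $\nabla\psi^*(Z(t))-x_0$ and its average $X(t)-x_0$ are both $O(t^2)$. This gives $\dot X(0)=0$ and, by (2), $\dot X(t)=O(t)$. ∎

For completeness we include KBB's computation of the continuous-time rate.

**Theorem 2.** *Under (i)–(iii), if $r\ge2$, then $f(X(t))-f^\star\le r^2H(z_0)/t^2$ for all $t>0$.*

*Proof.* Let $V(t)=\frac{t^2}r(f(X)-f^\star)+rH(Z)$. By (2) and convexity,

$$\dot V=\frac{2t}r(f(X)-f^\star)-t\langle\nabla f(X),X-x^\star\rangle\le\Big(\frac2r-1\Big)t\,(f(X)-f^\star)\le0.$$

Therefore $\frac{t^2}r(f(X(t))-f^\star)\le V(t)\le V(0)=rH(z_0)$. ∎

## 4 Proof of the energy inequality

We first state the algorithm, the main theorem and the energy estimate behind it. The regularizer $R$ satisfies, for constants $0<\ell_R\le L_R$,

$$\frac{\ell_R}2\|x-y\|^2\le R(x,y)\le\frac{L_R}2\|x-y\|^2\qquad(x,y\in\mathcal X). \tag{3}$$

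---

**Algorithm 1** Accelerated mirror descent (KBB), with parameters $r,\gamma,s>0$

1. Set $\tilde x^{(0)}=\tilde z^{(0)}=x_0$ and $z^{(0)}=z_0$.
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp; $x^{(k+1)}=\lambda_k\tilde z^{(k)}+(1-\lambda_k)\tilde x^{(k)}$, where $\lambda_k=\frac r{r+k}$
4. &emsp; $z^{(k+1)}=z^{(k)}-\frac{ks}r\nabla f(x^{(k+1)})$ and $\tilde z^{(k+1)}=\nabla\psi^*(z^{(k+1)})$
5. &emsp; $\tilde x^{(k+1)}\in\arg\min_{u\in\mathcal X}\ \gamma s\langle\nabla f(x^{(k+1)}),u\rangle+R(u,x^{(k+1)})$
6. **end for**

---

As in KBB, the minimum in line 5 is taken to exist, and any minimizer may be chosen. All primal iterates lie in $\mathcal X$. Write

$$\delta_k=f(\tilde x^{(k)})-f^\star,\qquad \tilde E^{(k)}=\frac{k^2s}r\,\delta_k+rH(z^{(k)}).$$

**Theorem 3 (main theorem).** *Assume (i)–(iii) and (3). If $r\ge3$, $\gamma\ge L_RL_{\psi^*}$ and $s\le\ell_R/(L_f\gamma)$, then for all $k\ge1$,*

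$$f(\tilde x^{(k)})-f^\star\le\frac r{sk^2}\tilde E^{(1)}\le\frac{r^2H(z_0)}{sk^2}+\frac{f(x_0)-f^\star}{k^2}.$$

KBB's theorem is the case $s\le\ell_R/(2L_f\gamma)$ and $x^\star=\nabla\psi^*(z^\star)$, in which $H(z_0)=D_{\psi^*}(z_0,z^\star)$.

**Lemma 2.** *Under the assumptions of Theorem 3, for all $k\ge0$,*

$$\tilde E^{(k+1)}-\tilde E^{(k)}\le\frac{(2k+1-kr)s}r\,\delta_{k+1}.$$

*Proof.* Abbreviate $x=x^{(k+1)}$, $\lambda=\lambda_k$ and $d=\tilde z^{(k+1)}-\tilde z^{(k)}$. The affine function

$$m(u)=f(x)-f^\star+\langle\nabla f(x),u-x\rangle$$

satisfies $m\le f-f^\star$ on $\mathcal X$. By line 3, the point $w=\lambda\tilde z^{(k+1)}+(1-\lambda)\tilde x^{(k)}\in\mathcal X$ satisfies $w-x=\lambda d$. Comparing the minimizer in line 5 with $w$ gives

$$
\begin{aligned}
\delta_{k+1}&\le m(\tilde x^{(k+1)})+\frac{R(\tilde x^{(k+1)},x)}{\gamma s}&&\text{by (1), (3) and }L_f\le\frac{\ell_R}{\gamma s}\\
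&\le m(w)+\frac{R(w,x)}{\gamma s}&&\text{by line 5}\\
&\le(1-\lambda)\delta_k+\lambda\, m(\tilde z^{(k+1)})+\frac{\lambda^2\|d\|^2}{2sL_{\psi^*}}&&\text{by (3) and }\gamma\ge L_RL_{\psi^*}.
\end{aligned}\tag{4}
$$

For line 4, note that $\langle\nabla f(x),u-x^\star\rangle=m(u)-m(x^\star)\ge m(u)$ for every $u$. Lemma 1 therefore gives

$$H(z^{(k)})-H(z^{(k+1)})\ge\frac{ks}r\,m(\tilde z^{(k+1)})+\frac{\|d\|^2}{2L_{\psi^*}}. \tag{5}$$

Multiply (4) by $ks/\lambda=k(k+r)s/r$ and (5) by $r$. Since $k\lambda\le r$, we obtain

$$\frac{k(k+r)s}r\,\delta_{k+1}+rH(z^{(k+1)})\le\frac{k^2s}r\,\delta_k+rH(z^{(k)}).$$

This is the claim, because $(k+1)^2-k(k+r)=2k+1-kr$. ∎

## 5 Bounding $\tilde E^{(1)}$

*Proof of Theorem 3.* For $k\ge1$ and $r\ge3$ we have $2k+1-kr\le0$. Lemma 2 and $H\ge0$ then give

$$\frac{k^2s}r\,\delta_k\le\tilde E^{(k)}\le\tilde E^{(1)}.$$

At $k=0$ we have $\lambda=1$, $z^{(1)}=z_0$, $d=0$ and $\tilde z^{(1)}=x^{(1)}=x_0$. So (4) reads $\delta_1\le\delta_0$, and

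$$\tilde E^{(1)}\le rH(z_0)+\frac sr\big(f(x_0)-f^\star\big).$$

Multiplying by $r/(sk^2)$ completes the proof. ∎

**Remark (the primal form of line 4).** KBB also write line 4 as the minimization of $\frac{ks}r\langle\nabla f(x^{(k+1)}),u\rangle+D_\psi(u,v)$ over $u\in\mathcal X$, where $v=\tilde z^{(k)}$. This is the same update when $D_\psi$ is formed with the subgradient $z^{(k)}\in\partial\psi(v)$.

One may instead use $\zeta=\nabla\phi(v)$, when $\psi$ is the restriction to $\mathcal X$ of a convex function $\phi$ differentiable at $v$. That choice replaces $z^{(k)}$ by $\zeta$ before line 4. Both are subgradients of $\psi$ at $v$, so $\nabla\psi^*(\zeta)=v$ and

$$H(z^{(k)})-H(\zeta)=\langle z^{(k)}-\zeta,\,v-x^\star\rangle\ge0.$$

The sign holds because $v$ maximizes $\langle z^{(k)},\cdot\rangle-\phi$ over $\mathcal X$. The replacement keeps $\tilde z^{(k)}$ and does not increase the energy, so Theorem 3 covers this version too. Juditsky et al. [2019] study such replacements in general.
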